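# Optimal Coupling Conditions for Hybrid Viscosity-like Approximation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid viscosity-like methods of Lu, Xu and Yin and of Ceng, Ansari and Ho select a solution of a monotone variational inequality over the fixed point set of a nonexpansive mapping $T$. They use a step parameter $s$ and a regularization parameter $t$. Under a linear error bound, their convergence theorem for the explicit method requires $s/t\to0$. We determine how far this requirement can be relaxed. If $\mathrm{Fix}(T)$ contains a segment lying in a supporting hyperplane, then, whatever $T$ is, the implicit method converges to the selected solution for all data only if $s^2/t\to0$. This condition is sufficient for projections, for piecewise affine mappings of $\mathbb R^d$, and for mappings with an affine fixed point set and a linear error bound. For every nonexpansive $T$ on $\mathbb R^d$ with a fixed point, we characterize the valid conditions $\psi(s)/t\to0$, with $\psi$ nondecreasing and doubling, by a corrected Fitzpatrick gap. In $\mathbb R^d$, the joint limit asked about by Ceng, Ansari and Ho exists for all data exactly when the boundary of $\mathrm{Fix}(T)$ contains no segment. For the explicit method with a projection onto a set having such a segment, we obtain a necessary and sufficient condition among all null parameter sequences whose product is not summable.

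*Key words and phrases:* Hybrid viscosity-like approximation, monotone variational inequality, nonexpansive mapping, joint limit, lower bound.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $T:H\to H$ is nonexpansive, and $C=\mathrm{Fix}(T)$ is nonempty. Given a second nonexpansive mapping $V:H\to H$, let $S$ be the set of points $p\in C$ such that
$$\langle (I-V)p,x-p\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
By *data* we mean a pair $(V,f)$, where $S\neq\emptyset$ and $f:H\to H$ is a $\rho$-contraction. The data select the unique $z^*\in S$ with
$$\langle (I-f)z^*,x-z^*\rangle\ge0,\quad\forall x\in S.\tag{1.2}$$

In 2009, following work of Cabot [1] and of Moudafi and Maingé [2], Lu, Xu and Yin [3] proposed the implicit and explicit schemes
$$z_{s,t}=s[tf(z_{s,t})+(1-t)Vz_{s,t}]+(1-s)Tz_{s,t},\tag{1.3}$$
$$z_{n+1}=\lambda_n[\alpha_nf(z_n)+(1-\alpha_n)Vz_n]+(1-\lambda_n)Tz_n,\tag{1.4}$$
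with all parameters in $(0,1)$. In 2011, Ceng, Ansari and Ho [4] extended them to operators of the form $\mu F-\gamma V$. Whenever their problem has more than one solution, their schemes reduce to (1.3) and (1.4); see Remark 2.5.

Two convergence theorems are proved in [3, 4]. The first states that
$$\lim_{t\to0}\lim_{s\to0}z_{s,t}=z^*,\tag{1.5}$$
and [4, Remark 3.4] asks whether the joint limit exists. The second states that a bounded sequence generated by (1.4) converges to $z^*$ under the following conditions:

- (C1) $\lambda_n\to0$ and $\alpha_n\to0$;
- (C2) $\sum\alpha_n\lambda_n=\infty$;
- (C3) $|\lambda_n-\lambda_{n-1}|+|\alpha_n\lambda_n-\alpha_{n-1}\lambda_{n-1}|=o(\alpha_n\lambda_n^2)$;
- (C4) $\|x-Tx\|\ge k\,d(x,C)^\theta$ for some $k,\theta>0$;
- (C5) $\lambda_n^{1/\theta}/\alpha_n\to0$.

Since $\|x-Tx\|\le2d(x,C)$, a global bound (C4) forces $\theta=1$ unless $T=I$. We therefore say that $T$ has an *error bound of order* $\theta\ge1$ if (C4) holds on each bounded set, with $k$ depending on the set.

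Several other works bear on the coupling condition (C5). Xu [5] studied the path dependence of the net in [2], where, unlike in (1.3), the weight of $f$ may dominate that of $V$. Shafiei, Kungurtsev and Mareček [6] obtain rates for a scheme of type (1.4) under error bounds, and faster rates when the solution sets of both lower levels are affine. For other algorithms and more general outer operators, error bounds are commonly replaced by the summability condition of Attouch and Czarnecki [7], or by its Fitzpatrick form [8, 9]. For the inner operator $I-P_C$, that condition amounts to square summability of the outer weights. A quadratic threshold of another kind, involving a vanishing resolvent parameter, appears in [10].

In this paper we find the limits of possible improvement of (C5). Call $(p,g)\in C\times H$ a *supporting pair* if $\langle g,x-p\rangle\ge0$ for all $x\in C$. Call it *flat* if, in addition, $g\ne0$ and $p$ is not an extreme point of $C$. In $\mathbb R^d$, a flat pair exists exactly when the boundary of $C$ contains a nondegenerate segment. Our results are as follows.

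1. For every $T$ with a flat pair, $s^2/t\to0$ is necessary for (1.3) to converge to $z^*$ for all data (Theorem 3.2).
2. This bound is attained by projections, by piecewise affine mappings of $\mathbb R^d$, and by mappings with affine $C$ and an error bound of order one (Proposition 3.3 and Theorem 3.4).
3. In $\mathbb R^d$ there is an exact criterion for each $T$ (Theorem 3.5). It answers the joint limit question (Corollary 3.6). Under an error bound of order one, the best exponent $q$ in the condition $s^q/t\to0$ lies in $[1,2]\cup\{\infty\}$, and all these values occur in the plane (Example 3.8).
4. For (1.4) with $T=P_C$, where $C$ has a flat pair, we find a necessary and sufficient condition among all sequences satisfying (C1) and (C2) (Theorem 4.3). In particular, $\sum\lambda_n^3<\infty$ is enough. With (C3) added, the same condition is exact for the other mappings in item 2 that have a flat pair (Theorems 4.1 and 4.2).

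None of our convergence theorems assumes bounded iterates. The lower bounds concern the schemes (1.3) and (1.4), not arbitrary algorithms.

## 2. Preliminaries

The letter $K$ denotes constants that may change from line to line. A mapping $U$ is nonexpansive if and only if
$$\langle (I-U)x-(I-U)y,x-y\rangle\ge\tfrac12\|(I-U)x-(I-U)y\|^2,\quad\forall x,y.\tag{2.1}$$
The net $z_{s,t}$ is continuous in $(s,t)$, being the fixed point of a continuous family of locally uniform contractions. We need three classical facts.

**Lemma 2.1** (see [11]).

(i) *(Demiclosedness.) If $U:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Ux_n\to y$, then $x-Ux=y$.*

(ii) *(Kirszbraun.) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

(iii) *(Minty.) If $A:H\to H$ is continuous and monotone, then $I+A$ is bijective.*

For given data, put
$$g=(I-V)z^*,\qquad Wx=Vx+g.$$
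Then $(z^*,g)$ is a supporting pair, $W$ is nonexpansive, and $Wz^*=z^*$. With
$$\varepsilon=\frac{s(1-t)}{1-s},\qquad\tau=\frac t{1-t},$$
equation (1.3) for $z=z_{s,t}$ becomes
$$\frac{Tz-z}{\varepsilon}-g=(z-Wz)+\tau(z-f(z)).\tag{2.2}$$
The map $(s,t)\mapsto(\varepsilon,\tau)$ is a bijection of $(0,1)^2$ onto $(0,\infty)^2$. One pair tends to zero exactly when the other does, and then $\varepsilon\sim s$ and $\tau\sim t$.

**Lemma 2.2.** (i) *$S=\{x\in C: Wx=x,\ \langle g,x-z^*\rangle=0\}$.*

(ii) *Suppose $\{x_n\}$ is bounded, $\varepsilon_n\to0^+$, and $(x_n-Tx_n)/\varepsilon_n+(I-V)x_n\to0$. Then all weak cluster points of $\{x_n\}$ lie in $S$. Consequently,*
$$\limsup_{n\to\infty}\langle f(z^*)-z^*,x_n-z^*\rangle\le0.$$

*Proof.* (i) Let $x\in S$. Adding the inequalities (1.1) for $x$ and $z^*$ and using (2.1) gives $(I-V)x=g$. The two inequalities then give $\langle g,x-z^*\rangle=0$. The reverse inclusion is immediate.

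(ii) Since $x_n-Tx_n\to0$, all weak cluster points lie in $C$. Hence $\liminf\langle g,x_n-z^*\rangle\ge0$. Pairing the hypothesis with $x_n-z^*$ and using (2.1) gives
$$\langle g,x_n-z^*\rangle+\tfrac12\|x_n-Wx_n\|^2\le o(1).$$
Both terms therefore tend to zero. Now apply demiclosedness, part (i) and (1.2). ∎

The next lemma is a variant of [12, Lemma 2.1].

**Lemma 2.3.** *Let $b_n\in(0,1)$, $\sum b_n=\infty$ and $e_n\ge0$. Suppose that the sequence $u_1=0$, $u_{n+1}=(1-b_n)u_n+e_n$ tends to zero. Let $0<c\le1$, and let $\Phi_n\ge0$ satisfy, for large $n$,*
$$\Phi_{n+1}\le(1-cb_n)\Phi_n+Ke_n+b_n\delta_n.$$

(i) *If $\limsup\delta_n\le0$, then $\Phi_n\to0$.*

(ii) *If $\delta_n\le K(1+\sqrt{\Phi_n})$, then $\{\Phi_n\}$ is bounded.*

*Proof.* The numbers $\Psi_n=\Phi_n-Ku_n$ satisfy $\Psi_{n+1}\le(1-cb_n)\Psi_n+b_n(\delta_n+Ku_n)$. If $cB>\limsup\delta_n$, then eventually $\Psi_{n+1}-B\le(1-cb_n)(\Psi_n-B)$, so $\limsup\Phi_n\le B$. This proves (i). For (ii), use $\delta_n\le\frac c2\Phi_n+K'$ and repeat the argument with $c/2$. ∎

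Our improved convergence theorems rest on measuring distance from a point slightly displaced from $z^*$.

**Lemma 2.4.** *Let $p=z^*$, $\sigma=1-\rho^2$, $a,b>0$ and $\lambda=a+b<1$. Let $z'=(1-\lambda)Tz+aVz+bf(z)$. Suppose $w,w'\in H$ and $E\in\mathbb R$ satisfy $\|Tz-w'\|^2\le\|z-w\|^2+E$. Put*
$$c=(1-\lambda)w+\lambda p,\qquad c'=(1-\lambda)w'+\lambda p-ag.$$
*Then*
$$\begin{aligned}\|z'-c'\|^2\le{}&\|z-c\|^2-\sigma b\|z-p\|^2+\lambda\|w-p\|^2+(1-\lambda)E\\&-(1-\lambda)a\|Tz-w'-Wz+p\|^2+2b\langle f(p)-p,z'-c'\rangle.\end{aligned}\tag{2.3}$$

*Proof.* Put $X=Tz-w'$, $Y=Wz-p$ and $Z=f(z)-f(p)$. Then
$$z'-c'=(1-\lambda)X+aY+bZ+b(f(p)-p).$$
The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and the identity for the square of a convex combination give
$$\begin{aligned}\|z'-c'\|^2\le{}&(1-\lambda)\|X\|^2+a\|Y\|^2+b\|Z\|^2\\&-(1-\lambda)a\|X-Y\|^2+2b\langle f(p)-p,z'-c'\rangle.\end{aligned}$$
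Here $a\|Y\|^2+b\|Z\|^2\le(\lambda-\sigma b)\|z-p\|^2$. Finally,
$$(1-\lambda)\|z-w\|^2+\lambda\|z-p\|^2=\|z-c\|^2+\lambda(1-\lambda)\|w-p\|^2.\qquad∎$$

**Remark 2.5.** The schemes in [4] use the mapping $s\gamma[tf+(1-t)V]+(I-s\mu F)T$. There $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, and
$$0<\gamma\le1-\sqrt{1-2\mu\eta+\mu^2\kappa^2}\le\mu\eta.$$
If $\gamma<\mu\eta$, then $\mu F-\gamma V$ is strongly monotone and the solution is unique. If $\gamma=\mu\eta$, then $\kappa=\eta$. Since
$$\|(F-\eta I)x-(F-\eta I)y\|^2\le(\kappa^2-\eta^2)\|x-y\|^2,$$
we then have $\mu Fx=\gamma(x+v)$ for a fixed vector $v$. Replacing $(s,V,f)$ by $(\gamma s,V-v,f-v)$ gives (1.3), and likewise (1.4).

## 3. The Implicit Method

We begin with the lower bound. The idea is to run the scheme with two different constant contractions. The mapping $T$ cannot increase the distance between the two runs, and we choose $V$ so that it decreases this distance.

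Suppose $(p,g)$ is flat. Both schemes commute with similarities of $H$, and $g$ may be rescaled. We may thus assume
$$p=0,\qquad \pm e\in C,\qquad\|e\|=\|g\|=1.$$
Then $g\perp e$. For $x\in H$ write $\xi(x)=\langle x,e\rangle$ and $r(x)=\|x-\xi(x)e\|$. Define
$$\omega(x)=\tfrac12(\|x+e\|-\|x-e\|),\qquad Vx=\omega(x)e-g,\qquad f^\pm\equiv\pm e/2.\tag{3.1}$$
The mapping $V$ is nonexpansive, and $I-V=g$ on $[-e,e]$. Hence $[-e,e]\subset S$, and the data $(V,f^\pm)$ select $\pm e/2$.

**Lemma 3.1.** *Let $\|x-e/2\|\le\frac14$ and $\|y+e/2\|\le\frac14$. For $a,b>0$ with $\lambda=a+b<1$, put*
$$x'=(1-\lambda)Tx+aVx+be/2,\qquad y'=(1-\lambda)Ty+aVy-be/2.$$
*Then*
$$1-\|x'-y'\|\ge(1-b)(1-\|x-y\|)+\frac a{16}r(x)^2,\tag{3.2}$$
$$a=(1-\lambda)\langle g,Tx\rangle-\langle g,x'\rangle\le r(x)+r(x').\tag{3.3}$$

*Proof.* We have $\omega(x)=2\xi(x)/(\|x+e\|+\|x-e\|)$. By the triangle inequality in the plane, the denominator is at least $2\sqrt{1+r(x)^2}$. Also $(1+r^2)^{-1/2}\le1-r^2/4$ for $0\le r\le1$. Since $\xi(x)\ge\frac14$ and $\xi(y)<0$, we obtain
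$$0\le\omega(x)\le\xi(x)-r(x)^2/16,\qquad\xi(y)\le\omega(y)\le0.$$
Thus $\|Vx-Vy\|\le\|x-y\|-r(x)^2/16$. Inserting this into
$$\|x'-y'\|\le(1-\lambda)\|x-y\|+a\|Vx-Vy\|+b$$
proves (3.2).

The equality in (3.3) follows from $g\perp e$. As $\xi(x)e\in C$, we have $|\langle g,Tx\rangle|\le\|Tx-\xi(x)e\|\le r(x)$. Also $|\langle g,x'\rangle|\le r(x')$. ∎

**Theorem 3.2.** *Suppose $T$ has a flat pair. Let $\theta\ge1$ be such that $\|x-Tx\|=O(d(x,C)^\theta)$ on bounded sets; this always holds for $\theta=1$. Then there are a nonexpansive $V$, points $p^\pm\in S$ and $c>0$ such that the nets for $f\equiv p^\pm$ satisfy*
$$\|z^+_{s,t}-p^+\|+\|z^-_{s,t}-p^-\|\ge c\min\Big\{1,\frac{s^{2/\theta}}t\Big\},\qquad 0<s<1,\quad 0<t\le\tfrac12.$$

*Proof.* Use (3.1), and write $x=z^+_{s,t}$ and $y=z^-_{s,t}$. We may assume that both errors are at most $\frac14$. Lemma 3.1 applies with $x'=x$, $y'=y$, $a=s(1-t)$ and $b=st$. By (3.3),
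$$\frac s2\le a=(1-s)\langle g,Tx-x\rangle-s\langle g,x\rangle\le Kr(x)^\theta+\frac s4.$$
Hence $r(x)\ge(s/4K)^{1/\theta}$. By (3.2),
$$\|x-e/2\|+\|y+e/2\|\ge1-\|x-y\|\ge\frac{a\,r(x)^2}{16b}\ge\frac{r(x)^2}{32t}.\qquad∎$$

We next identify mappings for which this bound is attained. Say that $T$ *lifts normals with order* $\theta\ge1$ if, for each supporting pair $(p,g)$ and all small $\varepsilon>0$, there is $w_\varepsilon$ with
$$Tw_\varepsilon=w_\varepsilon+\varepsilon g,\qquad\|w_\varepsilon-p\|=O(\varepsilon^{1/\theta}).\tag{3.4}$$

**Proposition 3.3.** *The mapping $T$ lifts normals in each of the following cases:*

(i) *$T=P_C$, with order one;*

(ii) *$C$ is an affine subspace and $T$ has an error bound of order $\theta$, with order $\theta$;*

(iii) *$H=\mathbb R^d$ and $T$ is affine on each of finitely many polyhedra covering $H$, with order one.*

*Proof.* Translate so that $p=0$. In case (i), take $w_\varepsilon=-\varepsilon g$.

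(ii) Here $g\perp C$. The inequality $\|Tx-y\|\le\|x-y\|$, valid for all $y$ in the subspace $C$, gives $Tx-x\perp C$. Fix a small $\varepsilon$. For $\kappa>0$, let $v_\kappa$ be the fixed point of the contraction $v\mapsto(Tv-\varepsilon g)/(1+\kappa)$, so that
$$v_\kappa-Tv_\kappa+\varepsilon g+\kappa v_\kappa=0.$$
Then $v_\kappa\perp C$. Monotonicity gives $\kappa\|v_\kappa\|\le\varepsilon\|g\|$, and so $\|v_\kappa-Tv_\kappa\|\le2\varepsilon\|g\|$.

If $\|v_\kappa\|\le1$, the error bound now yields $\|v_\kappa\|\le K\varepsilon^{1/\theta}<1$. Since $v_\kappa$ is continuous in $\kappa$ and tends to zero as $\kappa\to\infty$, this estimate holds for every $\kappa$. By demiclosedness, any weak cluster point as $\kappa\to0$ satisfies (3.4).

(iii) Near zero, $I-T$ coincides with a continuous, positively homogeneous, piecewise linear mapping $D$. By scaling, $D$ is monotone on $H$. Its range is a finite union of polyhedral cones, hence closed.

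For $\kappa>0$, let $y_\kappa$ solve $y_\kappa+Dy_\kappa/\kappa=-g$. Then $\|y_\kappa\|^2\le-\langle g,y_\kappa\rangle$. So $y_\kappa$ is bounded, and every cluster point $y$ as $\kappa\to0$ satisfies $Dy=0$. A small positive multiple of $y$ lies in $C$. Thus $\langle g,y\rangle\ge0$, which forces $y=0$. It follows that $D(y_\kappa/\kappa)\to-g$, so $Dv=-g$ for some $v$. Take $w_\varepsilon=\varepsilon v$. ∎

**Theorem 3.4.** *If $T$ lifts normals with order $\theta$, then, for all data, $z_{s,t}\to z^*$ whenever $s,t\to0$ and $s^{2/\theta}/t\to0$.*

*If moreover $\theta=1$ and $T$ has a flat pair, then a null sequence $(s_n,t_n)$ gives $z_{s_n,t_n}\to z^*$ for all data if and only if $s_n^2/t_n\to0$.*

*Proof.* Apply Lemma 2.4 with $z'=z=z_{s,t}$, $\lambda=s$, $b=st$, $w=w_\varepsilon$, $w'=Tw_\varepsilon$ and $E=0$. Since $(1-s)\varepsilon=a$, we have $c'=c$, and $c\to z^*$. Thus
$$\sigma\|z-z^*\|^2\le K\frac{s^{2/\theta}}t+2\langle f(z^*)-z^*,z-c\rangle.$$
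This shows that $z$ stays bounded. By (2.2) and Lemma 2.2(ii), the upper limit of the right side is nonpositive. The last assertion follows from Theorem 3.2. ∎

We now turn to arbitrary $T$. A *gauge* is a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ with $\psi(0+)=0$ and $\psi(2s)=O(\psi(s))$. Call $\psi$ *sufficient for $T$* if, for all data, $z_{s,t}\to z^*$ whenever $s,t\to0$ and $\psi(s)/t\to0$. For a supporting pair $(p,g)$, define
$$m_\varepsilon(x)=\frac{Tx-x}\varepsilon-g,\qquad\Omega_{p,g}(\varepsilon)=\sup_{\|x-p\|\le1}\Big\{\langle m_\varepsilon(x),x-p\rangle-\tfrac12\|m_\varepsilon(x)\|^2\Big\}.\tag{3.5}$$
Note that $-m_\varepsilon$ is monotone.

**Theorem 3.5.** *If a gauge $\psi$ is sufficient for $T$, then*
$$\limsup_{\varepsilon\to0}\frac{\Omega_{p,g}(\varepsilon)}{\psi(\varepsilon)}<\infty\quad\text{for every flat pair }(p,g).\tag{3.6}$$
*If $H$ is finite-dimensional, the converse also holds.*

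*Proof.* Suppose (3.6) fails at a flat pair, and translate so that $p=0$. Steps 1 and 2 construct data for which convergence fails. Step 3 proves the converse.

*Step 1. We move the large values in (3.5) close to $p$.* Choose $\varepsilon_n\to0$ and $\|x_n\|\le1$ such that, with
$$m_n=m_{\varepsilon_n}(x_n),\qquad y_n=x_n-\tfrac12m_n,\qquad\Gamma_n=\langle m_n,y_n\rangle,$$
we have $\Gamma_n>\psi(\varepsilon_n)$ and $\Gamma_n/\psi(\varepsilon_n)\to\infty$. Then $\Gamma_n\le\frac12$ and $\|y_n\|\le\|x_n\|\le1$. Put
$$\beta_n=(\psi(\varepsilon_n)/\Gamma_n)^{1/3},\qquad\tau_n=\beta_n^2\Gamma_n.$$
Thus $\tau_n\to0$ and $\psi(\varepsilon_n)/\tau_n=\beta_n\to0$.

By Minty's theorem there is $v_n$ such that $v_n-\frac12k_n=\beta_ny_n$, where $k_n=m_{\varepsilon_n}(v_n)$. Monotonicity gives
$$(\beta_n-1)\langle k_n-m_n,y_n\rangle=\langle k_n-m_n,v_n-x_n\rangle-\tfrac12\|k_n-m_n\|^2\le0.$$
Hence $\langle k_n,y_n\rangle\ge\Gamma_n$, and
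$$\langle k_n,v_n\rangle-\tfrac12\|k_n\|^2=\beta_n\langle k_n,y_n\rangle\ge\tau_n/\beta_n.\tag{3.7}$$
Since $T0=0$, it follows that
$$\tfrac12\|k_n\|^2\le\langle k_n,v_n\rangle\le-\langle g,v_n\rangle\le\|g\|\big(\beta_n+\tfrac12\|k_n\|\big).$$
So $k_n$ and $v_n$ are bounded, and $v_n-Tv_n\to0$. By demiclosedness, $\liminf\langle g,v_n\rangle\ge0$. The last display now gives $k_n\to0$, and therefore $v_n\to0$.

*Step 2. We realize the points $v_n$ as values of a net.* Choose $e\neq0$ with $\pm e\in C$; then $g\perp e$. After passing to a subsequence and possibly changing the sign of $e$, we have $\langle k_n,e\rangle\le0$. Put $h_n=k_n-\tau_n(v_n-e)$. By (3.7), for both $y=0$ and $y=e$,
$$\langle h_n,v_n-y\rangle-\tfrac12\|h_n\|^2\ge\tau_n/\beta_n-K\tau_n>0$$
when $n$ is large. With $v_n'=v_n-h_n$, this says that
$$\|v_n'\|<\|v_n\|,\qquad\|v_n'-e\|<\|v_n-e\|.$$
Since $v_l,v_l'\to0$, the first strict inequality allows us to pass to a subsequence with $\|v_n'-v_l'\|<\|v_n-v_l\|$ whenever $l>n$.

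As in the counterexample of Genel and Lindenstrauss [13], we now use Kirszbraun's theorem. It gives a nonexpansive $W:H\to H$ with $We=e$ and $Wv_n=v_n'$. Set $V=W-g$ and $f\equiv e$. Then $e\in S$ and $z^*=e$. Moreover, $v_n$ solves (2.2) with parameters $(\varepsilon_n,\tau_n)$. The corresponding $(s_n,t_n)$ tend to zero and satisfy $\psi(s_n)/t_n\to0$, but $z_{s_n,t_n}=v_n\to0\ne z^*$. Thus $\psi$ is not sufficient.

*Step 3. The converse.* Let $\dim H<\infty$, assume (3.6), and fix data and $0<\delta<1$. For $0<\beta<1$, the set
$$U_\beta=\{(s,t)\in(0,\beta)^2:\psi(s)<\beta t\}\tag{3.8}$$
is polygonally connected, since one may decrease $s$ and increase $t$ within it. By (1.5), it contains a point where $\|z_{s,t}-z^*\|<\delta$. By continuity, it is enough to show that some $U_\beta$ contains no point where $\|z_{s,t}-z^*\|=\delta$.

Otherwise there are $x_n=z_{s_n,t_n}\to y$ with $\|y-z^*\|=\delta$, $(s_n,t_n)\to0$ and $\psi(\varepsilon_n)/\tau_n\to0$. By Lemma 2.2, both $y$ and $p=(y+z^*)/2$ lie in $S$. Put $h_n=x_n-Wx_n$ and $G_n=x_n-f(x_n)$. Then $h_n\to0$, and $\langle h_n,x_n-p\rangle\ge\frac12\|h_n\|^2$ by (2.1). Equation (2.2) gives $m_{\varepsilon_n}(x_n)=h_n+\tau_nG_n$. Hence, for large $n$,
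$$\frac{\Omega_{p,g}(\varepsilon_n)}{\tau_n}\ge\Big\langle G_n,x_n-p-h_n-\frac{\tau_n}2G_n\Big\rangle\longrightarrow\tfrac12\langle y-f(y),y-z^*\rangle\ge\tfrac12(1-\rho)\delta^2.$$
If $g=0$, this is impossible because $\Omega_{p,0}\le0$. If $g\ne0$, then $(p,g)$ is flat and (3.6) is contradicted. ∎

**Corollary 3.6.** *Let $H=\mathbb R^d$. The joint limit of $z_{s,t}$ as $(s,t)\to(0,0)$ exists for all data if and only if the boundary of $\mathrm{Fix}(T)$ contains no nondegenerate segment.*

*Proof.* If there is no flat pair, Step 3 applies with $U_\beta=(0,\beta)^2$. If there is one, take $\theta=1$ and $t=s^2$ in Theorem 3.2. By (1.5), at least one of the two nets has no joint limit. ∎

The function $\Omega$ can be estimated as follows.

**Proposition 3.7.** *Let $(p,g)$ be a supporting pair.*

(i) *If $T$ has an error bound of order $\theta$, then $\Omega_{p,g}(\varepsilon)\le K\varepsilon^{1/\theta}$.*

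(ii) *For every $w\in H$, $\ \Omega_{p,g}(\varepsilon)\le\frac12\|w-p\|^2+(1+\|w-p\|)\|m_\varepsilon(w)\|$.*

*Proof.* (i) If the expression in braces in (3.5) is positive, then $\|m_\varepsilon(x)\|\le2$, so $\|x-Tx\|\le(2+\|g\|)\varepsilon$. By monotonicity, that expression is at most $-\langle g,x-p\rangle\le\|g\|\,d(x,C)$.

(ii) Add the inequalities $\langle m_\varepsilon(x),x-w\rangle\le\langle m_\varepsilon(w),x-w\rangle$ and $\langle m_\varepsilon(x),w-p\rangle-\frac12\|m_\varepsilon(x)\|^2\le\frac12\|w-p\|^2$. ∎

Let $q(T)$ be the supremum of those $q>0$ for which $s^q$ is sufficient. Suppose $T$ acts on $\mathbb R^d$ and has an error bound of order one. The preceding results give
$$q(T)\in[1,2]\cup\{\infty\}.$$
The projection onto a disc has $q(T)=\infty$. All the remaining values also occur.

**Example 3.8.** Let $H=\mathbb R^2$, $e=(1,0)$ and $C=[-e/2,e/2]$. Given $1\le q\le2$, put $\phi(r)=\frac2{q+1}\min\{r,1\}^{(q+1)/2}$. With $\omega$ as in (3.1), define
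$$T(\xi,\zeta)=P_C\big(\omega(\xi,\phi(|\zeta|))\,e\big).$$
This is a nonexpansive retraction onto $C$, so (C4) holds globally with $k=\theta=1$. For fixed $|\xi|<1$,
$$\omega(\xi,r)=\xi-\frac{\xi r^2}{2(1-\xi^2)}+O(r^4).$$
A flat pair has $p=(\xi,0)$ with $|\xi|<\frac12$, and $g\perp e$. For $w=p-\varepsilon g$ we get $m_\varepsilon(w)=(Tw-p)/\varepsilon=O(\varepsilon^q)$. Proposition 3.7(ii) gives $\Omega_{p,g}(\varepsilon)\le K\varepsilon^q$.

Conversely, take $p=(\frac14,0)$, $g=(0,1)$ and $x=(\frac18,-\varepsilon)$. Then $m_\varepsilon(x)=-(c+o(1))\varepsilon^qe$ with $c>0$, so $\Omega_{p,g}(\varepsilon)\ge(c/8+o(1))\varepsilon^q$. By Theorem 3.5, a gauge $\psi$ is sufficient for this $T$ exactly when $s^q=O(\psi(s))$.

**Remark 3.9.** If the term $-\frac12\|m_\varepsilon(x)\|^2$ is omitted from (3.5) and the supremum is taken over $H$, one obtains $\varepsilon^{-1}$ times the Fitzpatrick gap used in [8, 9]. For $T=P_C$ that quantity equals $\varepsilon\|g\|^2/4$, whereas $\Omega_{p,g}(\varepsilon)\le\varepsilon^2\|g\|^2/2$. The extra term comes from the nonexpansiveness of $V$ through (2.1). It accounts for the doubling of the exponent.

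## 4. The Explicit Method

In this section (C1) and (C2) are always assumed. Write $a_n=\lambda_n(1-\alpha_n)$ and $b_n=\lambda_n\alpha_n$. Our replacement for (C5) is
$$u_n\to0,\quad\text{where}\quad u_1=0,\quad u_{n+1}=(1-\alpha_n\lambda_n)u_n+\lambda_n\lambda_{n-1}^{2/\theta}.\tag{Q$_\theta$}$$
This condition holds if $\lambda_{n-1}^{2/\theta}/\alpha_n\to0$, and also if $\sum\lambda_n^{1+2/\theta}<\infty$. It fails if $\liminf\lambda_{n-1}^{2/\theta}/\alpha_n>0$.

**Theorem 4.1.** *Suppose $T$ has a flat pair, and either $\lambda_n=O(\lambda_{n-1})$ or $T=P_C$. If (1.4) converges to $z^*$ for all data and all initial points, then $(\mathrm Q_1)$ holds.*

*Proof.* Let $x_n$ and $y_n$ be the iterates for the data (3.1), started at $e/2$ and $-e/2$. Put $r_n=r(x_n)$ and $v_n=1-\|x_n-y_n\|$; then $v_n\to0$. Choose $N$ so that Lemma 3.1 applies and $\alpha_n\le\frac12$ for $n\ge N$. Then
$$v_{n+1}\ge(1-b_n)v_n+\lambda_nr_n^2/32.$$
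With $\pi_{k,n}=\prod_{k<j<n}(1-b_j)$, iteration and (C2) give
$$\sum_{k=N}^{n-1}\pi_{k,n}\lambda_kr_k^2\to0.\tag{4.1}$$
We compare this sum with $u_n=\sum_{k=1}^{n-1}\pi_{k,n}\lambda_k\lambda_{k-1}^2$, whose terms with $k\le N$ tend to zero.

If $\lambda_k=O(\lambda_{k-1})$, then (3.3) gives, for $k>N$,
$$\lambda_k\lambda_{k-1}^2\le K(\lambda_{k-1}r_{k-1}^2+\lambda_kr_k^2).$$
Since $\pi_{k,n}\le2\pi_{k-1,n}$, (4.1) implies $u_n\to0$.

If $T=P_C$, then $T(\xi e-hg)=\xi e$ for $|\xi|\le1$ and $h\ge0$. By induction, $x_k=\xi_ke-a_{k-1}g$ with $|\xi_k|\le1$. Thus $r_k=a_{k-1}$, and (4.1) again gives $u_n\to0$. ∎

**Theorem 4.2.** *Suppose $T$ lifts normals with order $\theta$, and (C3) and $(\mathrm Q_\theta)$ hold. Then (1.4) converges in norm to $z^*$ for all data and all initial points.*

*Proof.* Put $p=z^*$. The proof has three steps.

*Step 1. A reference path.* The points in (3.4) need not depend continuously on $\varepsilon$, so we interpolate. Choose a small $\nu_0>0$ with $\nu_0^{1/\theta}\le\frac12$, and put $\nu_{j+1}=\nu_j-\nu_j^{1+1/\theta}$. Then $\nu_j\downarrow0$ and $\nu_{j+1}\ge\nu_j/2$. Let $w_j$ satisfy (3.4) at $\varepsilon=\nu_j$, and let $w(\varepsilon)$ be the piecewise linear interpolant of these points. Then
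$$\|w(\varepsilon)-p\|\le K\varepsilon^{1/\theta},\qquad\|w(\varepsilon)-w(\varepsilon')\|\le K|\log(\varepsilon/\varepsilon')|.\tag{4.2}$$
The second estimate holds because the slope is at most $K/\varepsilon$.

Write $\varepsilon=\beta\nu_j+(1-\beta)\nu_{j+1}$ with $0\le\beta\le1$. Average the inequalities $\|Tz-Tw_i\|^2\le\|z-w_i\|^2$, for $i=j,j+1$, with these weights. For every $z\in H$ we obtain
$$\begin{aligned}&\|Tz-w(\varepsilon)-\varepsilon g\|^2-\|z-w(\varepsilon)\|^2\\&\quad\le\beta(1-\beta)\big(\|w_j-w_{j+1}\|^2-\|Tw_j-Tw_{j+1}\|^2\big)\\&\quad\le(\nu_j-\nu_{j+1})\|g\|\,\|w_j-w_{j+1}\|\le K\varepsilon^{1+2/\theta}.\end{aligned}\tag{4.3}$$

*Step 2. Boundedness.* For large $n$, put
$$\varepsilon_n=\frac{a_n}{1-\lambda_n},\qquad c_n=(1-\lambda_n)w(\varepsilon_n)+\lambda_np,\qquad\Phi_n=\|z_n-c_{n-1}\|^2.$$
By (C3), both $\lambda_{n-1}/\lambda_n$ and $\varepsilon_{n-1}/\varepsilon_n$ equal $1+o(b_n)$. So (4.2) gives $c_n\to p$ and $\|c_n-c_{n-1}\|=o(b_n)$. Consequently,
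$$\|z_n-c_n\|^2\le\Phi_n+o(b_n)(1+\Phi_n),\qquad\|z_n-p\|^2\ge\tfrac12\Phi_n-o(1).$$
Apply Lemma 2.4 with $w=w(\varepsilon_n)$, $w'=w+\varepsilon_ng$ and $E$ from (4.3). For large $n$,
$$\Phi_{n+1}\le\big(1-\tfrac\sigma3b_n\big)\Phi_n+K\lambda_n\lambda_{n-1}^{2/\theta}+b_n\delta_n,\tag{4.4}$$
where $\delta_n=2\langle f(p)-p,z_{n+1}-c_n\rangle+o(1)$. Since $\|z_{n+1}\|\le\|z_n\|+K$, we have $\delta_n\le K(1+\sqrt{\Phi_n})$. By Lemma 2.3(ii), $\{z_n\}$ is bounded.

*Step 3. Convergence.* We estimate $d_n=\|z_{n+1}-z_n\|$ as in [3, 4]. Subtracting consecutive instances of (1.4) and using (C3) gives
$$d_n\le(1-(1-\rho)b_n)d_{n-1}+o(b_n\lambda_n).$$
Hence, for large $n$,
$$\frac{d_n}{\lambda_n}\le\Big(1-\frac{1-\rho}2b_n\Big)\frac{d_{n-1}}{\lambda_{n-1}}+o(b_n),$$
so $d_n=o(\lambda_n)$. Now (1.4) yields
$$\frac{z_n-Tz_n}{\varepsilon_n}+(I-V)z_n=\frac{z_n-z_{n+1}}{a_n}-\frac{b_n}{a_n}(I-f)z_n\to0.$$
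Lemma 2.2(ii) gives $\limsup\delta_n\le0$. By (4.4) and Lemma 2.3(i), $z_n\to p$. ∎

Condition (C3) implies $\lambda_n\sim\lambda_{n-1}$. Thus, under (C3), condition $(\mathrm Q_1)$ is necessary and sufficient for each $T$ that has a flat pair and lifts normals with order one. For projections, (C3) can be dropped.

**Theorem 4.3.** *Let $T=P_C$. If $(\mathrm Q_1)$ holds, then (1.4) converges in norm to $z^*$ for all data and all initial points. If $C$ has a flat pair, the converse is also true.*

*Proof.* The converse is contained in Theorem 4.1. Assume $(\mathrm Q_1)$ and put $p=z^*$. Since $\langle z-Tz,Tz-p\rangle\ge0$, expanding the square gives
$$\|z-p+\varepsilon g\|^2\ge\|Tz-p\|^2+2\varepsilon\langle g,Tz-p\rangle,\qquad\varepsilon\ge0.\tag{4.5}$$
Define
$$c_n=p-a_{n-1}g,\qquad\ell_n=\langle g,Tz_n-p\rangle\ge0,\qquad\Phi_n=\|z_n-c_n\|^2-a_{n-1}\ell_n.$$
By (4.5), $\frac12\|z_n-c_n\|^2\le\Phi_n\le\|z_n-c_n\|^2$.

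Take $\varepsilon=a_{n-1}/(1-\lambda_n)$. By (4.5), Lemma 2.4 applies with $w=p-\varepsilon g$, $w'=p$ and $E=-2\varepsilon\ell_n$. In this case $c=c_n$ and $c'=c_{n+1}$. Using also $\|z_n-p\|^2\ge\frac12\Phi_n-\|c_n-p\|^2$, we obtain
$$\Phi_{n+1}\le\big(1-\tfrac\sigma2b_n\big)\Phi_n+K\lambda_n\lambda_{n-1}^2+b_n\delta_n,$$
where
$$\delta_n=\|c_n-p\|^2+2\langle f(p)-p,z_{n+1}-c_{n+1}\rangle-\frac{1-\alpha_n}{\alpha_n}D_n,$$
$$D_n=(1-\lambda_n)\|Tz_n-Wz_n\|^2+\ell_{n+1}\ge0.$$
As before, Lemma 2.3(ii) shows that $\{z_n\}$ is bounded. Hence $z_{n+1}-Tz_n\to0$. Since $Tz_n\in C$, it follows that $\|z_n-Tz_n\|=d(z_n,C)\to0$, and so $z_{n+1}-z_n\to0$.

Suppose $\delta_n\ge\delta>0$ along a subsequence. We may assume $z_n\rightharpoonup y$ along it. On this subsequence $D_n=O(\alpha_n)\to0$. Therefore $y\in C$, $Wy=y$ and $\langle g,y-p\rangle=0$, so $y\in S$ by Lemma 2.2(i). This gives
$$\delta\le2\langle f(p)-p,y-p\rangle\le0,$$
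a contradiction. Thus $\limsup\delta_n\le0$, and Lemma 2.3(i) completes the proof. ∎

For general $T$, Theorem 3.5 carries over to slowly varying parameters. The direct implication below is the usual tracking argument of iterative regularization [14].

**Proposition 4.4.** *A gauge $\psi$ is sufficient for $T$ if and only if (1.4) converges to $z^*$ for all data, all initial points, and all parameters satisfying (C1), (C2),*
$$\psi(\lambda_n)/\alpha_n\to0\quad\text{and}\quad|\lambda_n-\lambda_{n-1}|+|b_n-b_{n-1}|=o(b_n^2).\tag{4.6}$$

*Proof.* Suppose $\psi$ is sufficient. Then $y_n=z_{\lambda_n,\alpha_n}\to z^*$. Subtracting the equations for $y_n$ and $y_{n-1}$ gives $(1-\rho)b_n\|y_n-y_{n-1}\|=o(b_n^2)$. Hence
$$\|z_{n+1}-y_n\|\le(1-(1-\rho)b_n)\|z_n-y_{n-1}\|+o(b_n),$$
and $z_n\to z^*$.

Suppose $\psi$ is not sufficient. Choose data, $\delta>0$, and points $(s_j,t_j)$ in the sets $U_{1/j}$ of (3.8) such that $\|z_{s_j,t_j}-z^*\|\ge\delta$. Keep $(\lambda_n,\alpha_n)$ equal to $(s_j,t_j)$ until $\sum b_n$ has increased by one and $\|z_n-z_{s_j,t_j}\|<1/j$. Then move to $(s_{j+1},t_{j+1})$ along a polygon in $U_{1/j}$, in steps so short that $|\lambda_n-\lambda_{n-1}|+|b_n-b_{n-1}|\le b_n^2/j$. The resulting parameters satisfy all the conditions, but $z_n\not\to z^*$. ∎

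**Remark 4.5.** The second condition in (4.6) implies (C3). In Example 3.8 the iterates are always bounded, because $T$ has bounded range. The case $q=1$ of that example therefore shows that, for $\theta=1$, no weaker gauge can replace (C5) in [4, Theorem 4.1] without a further assumption on $T$.

## 5. Applications

Let $\varphi_0,\varphi_1:H\to\mathbb R$ be convex functions whose gradients have Lipschitz constants $L_0,L_1$. Consider the problem
$$\min_{x\in S_0}\varphi_1(x),\qquad S_0=\operatorname{argmin}\varphi_0,\tag{5.1}$$
and assume that it has a solution. For $0<\gamma_i<2/L_i$, the mappings $T=I-\gamma_0\nabla\varphi_0$ and $V=I-\gamma_1\nabla\varphi_1$ are nonexpansive by the Baillon–Haddad theorem [11]. With $f=0$, the point $z^*$ is the minimum-norm solution of (5.1), and (1.4) becomes
$$z_{n+1}=(1-\alpha_n\lambda_n)z_n-\gamma_0(1-\lambda_n)\nabla\varphi_0(z_n)-\gamma_1\lambda_n(1-\alpha_n)\nabla\varphi_1(z_n).\tag{5.2}$$

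**Theorem 5.1.** *Assume one of the following:*

(i) *$H=\mathbb R^d$, $\nabla\varphi_0$ is piecewise affine, and $\theta=1$;*

(ii) *$S_0$ is affine, $\theta\ge1$, and on each bounded set $\|\nabla\varphi_0(x)\|\ge k\,d(x,S_0)^\theta$ for some $k>0$.*

*Under (C1)–(C3) and $(\mathrm Q_\theta)$, the sequence (5.2) converges in norm to the minimum-norm solution of (5.1).*

*Proof.* Combine Proposition 3.3 and Theorem 4.2. ∎

Case (ii) with $\theta=1$ includes $\varphi_0(x)=\frac12\|Ax-y\|^2$ for every bounded linear $A$ with closed range. The mapping $V$ in (3.1) is not a gradient, so we finish by showing that $(\mathrm Q_1)$ remains necessary for minimization problems.

**Example 5.2.** In $\mathbb R^2$, write $z=(\xi,\zeta)$ and $e=(1,0)$. Let $h(z)=\|z\|^2$ for $\|z\|\le\frac12$, and $h(z)=\|z\|-\frac14$ otherwise. Put
$$\varphi_0(z)=\tfrac12\zeta^2,\qquad\varphi_1(z)=\zeta+h(z+e)+h(z-3e),\qquad\gamma_0=1,\quad\gamma_1=\tfrac14.$$
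We may take $L_0=1$ and $L_1=4$. Here $T$ is the projection onto the $\xi$-axis. On that axis $\varphi_1\ge\frac72=\varphi_1(0)$, so $z^*=0$.

Under (C1) and (C2), and for any given initial point, $z_n\to0$ if and only if $(\mathrm Q_1)$ holds. Sufficiency follows from Theorem 4.3. For necessity, note that as $z\to0$,
$$\partial_\zeta\varphi_1=1+o(1),\qquad\partial_\xi\varphi_1=-\big(\tfrac49+o(1)\big)\zeta^2.$$
If $z_n\to0$, then (5.2) gives $\zeta_n=-(\frac14+o(1))\lambda_{n-1}$, and therefore
$$\xi_{n+1}=(1-\alpha_n\lambda_n)\xi_n+\big(\tfrac1{144}+o(1)\big)\lambda_n\lambda_{n-1}^2.$$
Hence $u_{n+1}-200\xi_{n+1}\le(1-\alpha_n\lambda_n)(u_n-200\xi_n)$ for large $n$. Since $\xi_n\to0$, (C2) yields $u_n\to0$.

**Remark 5.3.** Take $\alpha_n=(n+2)^{-\alpha}$ and $\lambda_n=(n+2)^{-\lambda}$, with $\alpha,\lambda>0$ and $\alpha+\lambda<1$. For $\theta=1$, condition (C5) requires $\alpha<\lambda$. For the problems of Theorem 5.1 with $\theta=1$, convergence holds whenever $\alpha<2\lambda$. In Example 5.2 it fails whenever $\alpha\ge2\lambda$.

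## References

1. A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, *SIAM J. Optim.*, **15** (2005), 555–572.
2. A. Moudafi and P.-E. Maingé, Towards viscosity approximations of hierarchical fixed-point problems, *Fixed Point Theory Appl.*, 2006, Article ID 95453.
3. X. W. Lu, H. K. Xu and X. M. Yin, Hybrid methods for a class of monotone variational inequalities, *Nonlinear Anal.*, **71** (2009), 1032–1041.
4. L.-C. Ceng, Q. H. Ansari and J.-L. Ho, Hybrid viscosity-like approximation methods for general monotone variational inequalities, *Taiwanese J. Math.*, **15** (2011), 1871–1896.
5. H. K. Xu, Viscosity method for hierarchical fixed point approach to variational inequalities, *Taiwanese J. Math.*, **14** (2010), 463–478.
6. A. Shafiei, V. Kungurtsev and J. Mareček, Trilevel and multilevel optimization using monotone operator theory, arXiv:2105.09407, corrected version.
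7. H. Attouch and M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations*, **248** (2010), 1315–1344.
8. R. I. Boţ and E. R. Csetnek, Forward-backward and Tseng's type penalty schemes for monotone inclusion problems, *Set-Valued Var. Anal.*, **22** (2014), 313–331.
9. R. I. Boţ, E. Chenchene, E. R. Csetnek and D. A. Hulett, Fast diagonal methods for hierarchical variational inequalities, arXiv:2612.45819.
10. *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, preprint, arXiv:2612.09454.
11. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
12. H. K. Xu and T. H. Kim, Convergence of hybrid steepest-descent methods for variational inequalities, *J. Optim. Theory Appl.*, **119** (2003), 185–201.
13. A. Genel and J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.*, **22** (1975), 81–86.
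14. A. B. Bakushinskii and B. T. Polyak, On the solution of variational inequalities, *Soviet Math. Dokl.*, **15** (1974), 1705–1710.
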